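\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark*}{Remark}
\newcommand{\z}{\boldsymbol z}
\newcommand{\x}{\boldsymbol x}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}

\begin{document}

\title{\textsc{The Direction of Time in Quantile Autoregressions:\\ A Complete Identification Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine every stationary process with densities that is both a causal and a noncausal quantile autoregression. The orders are arbitrary, all coefficients may vary with the quantile, and no moment or smoothness condition is imposed. Every such process is time reversible, so quantile autoregressions identify the direction of time whenever the law of the data has one. Non-Gaussianity is not enough. There are heavy tailed exceptions of every order, and bounded exceptions obtained by sampling a Dirichlet process along a rotation of the circle. We deduce a model selection rule that is consistent for all ergodic quantile autoregressions outside the list. Comparing check losses, in contrast, is inconsistent for every finite weighting of the quantiles.
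\end{abstract}

\section{Motivation}

Autoregressions with leads are used (i) to represent forward looking behaviour (Lanne and Saikkonen, 2011) and (ii) to describe speculative bubbles within a stationary model (Gouri\'eroux and Zako\"ian, 2017). Both uses presuppose that the data can tell leads from lags. With constant coefficients and i.i.d.\ errors, the obstacle is known to be Gaussianity; see Weiss (1975), Breidt and Davis (1992) and, for heavy tails, Gouri\'eroux and Zako\"ian (2015).

Hecq and Sun (2019) move the problem to the larger class of quantile autoregressions of Koenker and Xiao (2006), in which every coefficient is an unknown function of the quantile. They set the causal model (QCAR) against its mirror image in time (QNCAR), and choose between them by the sum of rescaled absolute residuals (SRAR) aggregated over quantiles. This raises two questions. When can both models be true? When only one is true, does the criterion find it? The closest result we know is Theorem 3.1 of Jin (2023), by which a noncausal component makes some conditional quantile nonlinear in the past. It concerns constant coefficients and i.i.d.\ errors with a finite nonzero cumulant of order at least three. For cross sections, Chen, Sun and Du (2025) identify cause and effect from quantile slopes under an additional asymmetry assumption.

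This paper answers both questions. The main result, Theorem~\ref{main}, lists all processes that are both QCAR and QNCAR, of any orders. All of them are time reversible. This is the strongest form of identification possible, since no method can find a direction in a reversible process. The list is much richer than in the linear theory. It contains processes of every order and every tail index, and a family whose possible orders are governed by the arithmetic of a rotation number. We then show that the aggregate SRAR can select the wrong model with probability one, and that a lack-of-fit criterion succeeds in every identified case.

The proof draws on several earlier ideas. The independence properties behind our examples of order one are of the types found by Lukacs (1955), Darroch and Ratcliff (1971), Matsumoto and Yor (2001), Koudou and Vallois (2012) and Hamza and Vallois (2016). Gyotoku (2026) treats such properties through web geometry. In that literature the transformation is given or belongs to a prescribed class of another form; here it consists of the unknown quantile lines. That a functional equation can force a web of lines to be algebraic is a classical theme (Blaschke and Bol, 1938), and our smoothing argument follows the method of J\'arai (2005). The induction on the order is a nonlinear counterpart of the Durbin--Levinson recursion.

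Section~2 sets out the models. Section~3 constructs the exceptional processes and states the identification theorem. Section~4 deals with model selection, and Section~5 concludes. Proofs are in the appendix.

\section{Causal and noncausal quantile autoregressions}

We call $Y$ \emph{quantile-linear} in a random vector $\boldsymbol W$ if there are functions $\theta_0,\boldsymbol\theta$ on $(0,1)$ such that, for almost every value $\boldsymbol w$, the quantile function of $Y$ given $\boldsymbol W=\boldsymbol w$ is $\tau\mapsto\theta_0(\tau)+\boldsymbol\theta(\tau)'\boldsymbol w$. In the same sense, a real process $\{y_t\}_{t\in\mathbb Z}$ is a QCAR($p$) if
\begin{equation}
Q_{y_t}(\tau\mid y_{t-1},y_{t-2},\dots)=\theta_0(\tau)+\theta_1(\tau)y_{t-1}+\dots+\theta_p(\tau)y_{t-p},
\end{equation}
and a QNCAR($p$) if
\begin{equation}
Q_{y_t}(\tau\mid y_{t+1},y_{t+2},\dots)=\phi_0(\tau)+\phi_1(\tau)y_{t+1}+\dots+\phi_p(\tau)y_{t+p}.
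\end{equation}
Constant slopes give the usual purely causal and purely noncausal autoregressions. Either equation makes the process Markov of order $p$ in both directions of time. The process is \emph{time reversible} if $\{y_{-t}\}$ has the same law as $\{y_t\}$. We use two assumptions.
\begin{enumerate}
\item[(A1):] The process is strictly stationary.
\item[(A2):] Every vector $(y_1,\dots,y_n)$ has a Lebesgue density.
\end{enumerate}
The densities need not be continuous or positive.

\begin{remark*}
Some condition like (A2) is needed. The periodic sequence $\dots,0,1,2,0,1,2,\dots$ with a uniformly distributed phase is both a QCAR($2$) and a QNCAR($2$), and it is not reversible.
\end{remark*}

\section{Processes that are both QCAR \& QNCAR}

\subsection{Order one}

Choose a row of Table~\ref{tab}, with $\alpha,\beta>0$, and put $A(x)=x(\sigma+qx)$. Let $X$ and $S$ be independent with densities $f$ and $\pi$ on $I$, and set
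\begin{equation}\label{pair}
Y=S+\frac{\kappa A(S)}{1+\kappa\sigma S}\,X .
\end{equation}
We call $(X,Y)$ a \emph{basic pair}.

\begin{table}[h]
\centering
\caption{The basic pairs}\label{tab}\vspace{4pt}
\begin{tabular}{llclll}\hline
Marginal law & $I$ & $(\sigma,q)$ & $f(x)\propto$ & $\pi(s)/f(s)\propto$ & $\kappa$\\\hline
beta & $(0,1)$ & $(1,-1)$ & $x^{\alpha-1}(1-x)^{\beta-1}$ & $(1+\kappa s)^{-\alpha}$ & $\kappa>-1,\ \kappa\neq0$\\
gamma & $(0,\infty)$ & $(1,0)$ & $x^{\alpha-1}e^{-x}$ & $(1+\kappa s)^{-\alpha}$ & $\kappa>0$\\
beta prime & $(0,\infty)$ & $(1,1)$ & $x^{\alpha-1}(1+x)^{-\alpha-\beta}$ & $(1+\kappa s)^{-\alpha}$ & $\kappa>0$\\
inverse gamma & $(0,\infty)$ & $(0,1)$ & $x^{-\beta-1}e^{-1/x}$ & $e^{-\kappa s}$ & $\kappa>0$\\\hline
\end{tabular}
\end{table}

In the beta row with $\alpha\ne\beta$ we include one more basic pair, the \emph{Dirichlet pair}. If $\alpha<\beta$, it is \eqref{pair} with $\kappa=-1$, that is $Y=S(1-X)$. If $\alpha>\beta$, it is $(1-X,1-Y)$, where $(X,Y)$ is the Dirichlet pair with $\alpha$ and $\beta$ exchanged. In the beta prime row, $\kappa=1$ gives the \emph{inverted Dirichlet pair} $Y=S(1+X)$.

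\begin{lemma}\label{basic}
A basic pair is exchangeable, and each of its coordinates is quantile-linear in the other.
\end{lemma}

Each basic pair is therefore the law of $(y_{t-1},y_t)$ in a reversible Markov chain that is both a QCAR(1) and a QNCAR(1).

\subsection{Higher orders}

Chains of higher order come from two stationary reversible sequences $\{\eta_t\}$, which we call templates. For certain \emph{admissible} integers $n\ge1$, with $\z=(\eta_1,\dots,\eta_{n-1})$, a template satisfies
\begin{equation}\label{temp}
\eta_0=\mu_-(\z)+h(\z)X,\qquad \eta_n=\mu_+(\z)+h(\z)Y.
\end{equation}
Here $\mu_\pm$ and $h>0$ are affine, $(X,Y)$ is independent of $\z$, and $X$ and $Y$ have the same law.

\medskip\noindent\textbf{The ratio template.} Let $\eta_t=\Gamma_t/\Gamma$, with independent standard gamma variables $\Gamma_t$ of shape $\alpha$ and $\Gamma$ of shape $\beta$. Every $n$ is admissible. In \eqref{temp} we have $\mu_\pm=0$ and $h=1+\eta_1+\dots+\eta_{n-1}$, and $(X,Y)$ is the inverted Dirichlet pair with parameters $\alpha$ and $\beta+(n-1)\alpha$.

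\medskip\noindent\textbf{The rotation template.} Fix $c>0$ and $\omega\in(0,1)$. Let $D$ be the Dirichlet process on the circle $\R/\mathbb Z$ whose base measure is $c$ times length (Ferguson, 1973), and let
\[
\eta_t=D\bigl((t\omega,(t+1)\omega]\bigr).
\]
Suppose that $0,\omega,\dots,n\omega$ are distinct points of the circle. The points $\omega,\dots,n\omega$ cut it into $n$ arcs, whose masses are affine functions of $\z$ and determine $\z$. The normalised restrictions of $D$ to these arcs are independent of each other and of $\z$. Given $\z$, the value $\eta_0$ records how the point $0$ splits the mass of its arc, and $\eta_n$ does the same for $(n+1)\omega$. If these two points lie in different arcs, $\eta_0$ and $\eta_n$ are therefore independent given $\z$.

We call $n$ admissible if they lie in the same arc $(\zeta,\zeta')$. Then \eqref{temp} holds with
\[
h=D((\zeta,\zeta']),\qquad hX=D((0,\zeta']),\qquad hY=D((\zeta,(n+1)\omega]).
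\]
The reflection $u\mapsto(n+1)\omega-u$ exchanges the last two arcs, so $X$ and $Y$ have the same beta law. They form the Dirichlet pair, unless $(n+1)\omega=0$, in which case the beta law is symmetric and $Y=1-X$. The admissible orders reflect the geometry of the three-gap theorem (S\'os, 1958). For $\omega=(3-\sqrt5)/2$ they are $1,2,4,7,12,\dots$.

\medskip\noindent\textbf{The chains.} Take a template and an admissible $n$. In \eqref{temp}, replace $(X,Y)$ by any basic pair with the same marginal law, again independent of $\z$. The first $n$ and the last $n$ coordinates of the new vector are both distributed as $(\eta_1,\dots,\eta_n)$. The vector therefore defines a stationary Markov chain of order $n$, which we call a \emph{ratio chain} or a \emph{rotation chain}. For example, a ratio chain satisfies
\begin{equation}\label{ratio}
y_t=S_t\,(1+y_{t-1}+\dots+y_{t-n+1})+\frac{\kappa S_t(1+S_t)}{1+\kappa S_t}\,y_{t-n},
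\end{equation}
where the $S_t$ are i.i.d.\ with density proportional to $s^{\alpha-1}(1+s)^{-n\alpha-\beta}(1+\kappa s)^{-\alpha}$. Its marginal law has tail index $\beta$, which can be any positive number.

\subsection{The identification theorem}

The \emph{$\ell$-fold interlacing} of a process, $\ell\ge1$, runs independent copies of it on the $\ell$ residue classes of time modulo $\ell$.

\begin{theorem}[Identification of the direction of time]\label{main}
Under (A1) and (A2), the following are equivalent.
\begin{enumerate}
\item[(a)] $\{y_t\}$ is a QCAR($p$) and a QNCAR($p'$) for some finite $p$ and $p'$.
\item[(b)] $\{y_t\}$ is a time reversible QCAR of finite order.
\item[(c)] $\{y_t\}$ is i.i.d., or a Gaussian autoregression, or an affine image of an $\ell$-fold interlacing of one of the following:
\begin{enumerate}
\item[(i)] the chain of order one given by a gamma or inverse gamma basic pair;
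\item[(ii)] a ratio chain;
\item[(iii)] a rotation chain.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof}] See the appendix. \end{proof}

We call the processes in (c) \emph{exceptional}. Inspecting the list gives simple sufficient conditions for identification.

\begin{corollary}\label{cor}
Let $\{y_t\}$ be a QCAR($p$) that satisfies (A1) and (A2) and is not i.i.d. It is not a QNCAR of any finite order in each of the following cases:
\begin{enumerate}
\item[(i)] it is not time reversible;
\item[(ii)] its marginal law is not an affine image of a normal, beta, gamma, beta prime or inverse gamma law;
\item[(iii)] its slopes are constant in $\tau$ and it is not Gaussian.
\end{enumerate}
The same holds with the two models exchanged.
\end{corollary}

\begin{remark*}
The proof shows that (a) passes from each order to the one below it, so that the process is assembled one lag at a time. At each lag the partial dependence is either absent or described by one pair. In the Gaussian case its parameter is the partial autocorrelation, which is free at every lag. In the other cases it is free only at the last lag. At all earlier lags it is forced, and so are the positions of those lags. This rigidity produces the two templates.
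\end{remark*}

\section{Model selection criteria}

Let $\x_t^+=(1,y_{t-1},\dots,y_{t-p})'$ and $\x_t^-=(1,y_{t+1},\dots,y_{t+p})'$. Sums run over $T$ consecutive dates.

\subsection{The aggregate SRAR}

With $\rho_\tau(u)=u(\tau-1\{u<0\})$, put
\[
\mathrm{SRAR}^\pm(\tau)=\min_{\boldsymbol\theta}\sum_t\rho_\tau(y_t-\boldsymbol\theta'\x_t^\pm).
\]
Hecq and Sun (2019) select the direction with the smaller value of $\int_0^1\mathrm{SRAR}^\pm(\tau)\,d\tau$. The rule does very well in their heavy tailed simulations. At the median, however, such comparisons are known to need conditions on the errors (Breidt, Davis and Trindade, 2001). Aggregation does not remove this need.

\begin{proposition}\label{srar}
Let $\nu$ be a nonzero finite measure on $(0,1)$, and let $\Pi$ be a polynomial of degree $p\ge1$ with $\Pi(0)=1$ and all roots outside the unit circle. There are bounded i.i.d.\ errors with a density such that, for the causal process $\Pi(L)y_t=\varepsilon_t$, almost surely
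\[
\int\mathrm{SRAR}^-\,d\nu<\int\mathrm{SRAR}^+\,d\nu\qquad\text{for all large }T.
\]
When $\nu$ is Lebesgue measure, uniform errors have this property.
\end{proposition}

By Corollary~\ref{cor}(iii), the direction of these processes is identified, so the failure is due to the criterion.

\subsection{A consistent criterion}

Theorem~\ref{main} suggests comparing the two directions by their specification instead of their loss. We use the marked empirical process of He and Zhu (2003) and Escanciano and Velasco (2010), which Jin (2023) applies to linear noncausal models. With inequalities between vectors read coordinatewise, let
\[
\Delta_T^\pm=\int_0^1\inf_{\boldsymbol\theta}\ \sup_{\boldsymbol c}\ \Bigl|\frac1T\sum_t\bigl(\tau-1\{y_t\le\boldsymbol\theta'\x_t^\pm\}\bigr)1\{\x_t^\pm\le\boldsymbol c\}\Bigr|\,d\tau .
\]
Select the causal model if $\Delta_T^+<\Delta_T^-$, and the noncausal model otherwise.

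\begin{theorem}\label{select}
Let $\{y_t\}$ be an ergodic QCAR($p$) that satisfies (A1) and (A2) and is not exceptional. Then almost surely $\Delta_T^+\to0$, while $\Delta_T^-$ converges to a positive constant. The symmetric statement holds for a QNCAR($p$).
\end{theorem}

No moments or mixing rates are needed, and $p$ may exceed the true order. For an exceptional process both models are true, so there is nothing to select.

\section{Conclusions}

A quantile autoregression with densities has an identified direction of time exactly when it is not reversible, and the reversible ones can be listed. Once slopes vary with the quantile, rejecting normality no longer establishes identification, as the heavy tailed chains \eqref{ratio} show. Outside the list, the direction of an ergodic process can be recovered consistently by comparing lack of fit. We have not treated discrete laws, infinite orders, or quantile models with both leads and lags.

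\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{basic}}

The right side of \eqref{pair} increases in $S$. On $(0,\infty)$ this holds because the slope increases. On $(0,1)$ it holds because the expression is affine in $X$, equals $S$ at $X=0$, and equals $(1+\kappa)S/(1+\kappa S)$ at $X=1$. So $Y$ is quantile-linear in $X$, and it remains to prove exchangeability.

Put $V=X/(1+\kappa S(\sigma+qX))$. Then
\[
X=\frac{V(1+\kappa\sigma S)}{1-\kappa qSV},\qquad Y=\frac{S(1+\kappa\sigma V)}{1-\kappa qSV},\qquad \sigma+qX=\frac{\sigma+qV}{1-\kappa qSV}.
\]
The pair $(S,V)$ ranges over the symmetric set $\{s,v\in I:\kappa qsv<1\}$. For fixed $s$ we have $dx/A(x)=dv/A(v)$. Hence the density of $(S,V)$ with respect to $ds\,dv/(A(s)A(v))$ is $(Af)(x)\,(A\pi)(s)$. Up to a constant, this is a power of
\[
\frac{xs}{1+\kappa\sigma s}=\frac{sv}{1-\kappa qsv}
\]
times one further factor. In the beta and beta prime rows that factor is a power of $(1+qx)(1+qs)$. In the gamma row it is $e^{-x-s}=e^{-s-v-\kappa sv}$, and in the last row it is $e^{-1/x-1/s-\kappa s}=e^{-1/s-1/v}$. All are symmetric in $(s,v)$. So $(S,V)$ is exchangeable, and hence so is $(X,Y)$. \qed

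\subsection*{Two-sided pairs}

Call $(X,Y)$ \emph{two-sided} if it has a density and each coordinate is quantile-linear in the other. Let $f,g$ be the marginal densities, $G$ the interior of the convex hull of the support, and $I,J$ the projections of $G$ on the axes.

The quantile lines of $Y$ given $X$ are strictly ordered at almost every value of $X$, hence over all of $I$. At each jump in $\tau$, insert the convex combinations of the two limiting lines. The resulting \emph{forward lines}, restricted to $x\in I$, partition $G$. The quantiles of $X$ given $Y$ give the \emph{backward lines} in the same way. Let $m$ and $k$ be the slopes $dy/dx$ of the forward and backward lines through $(x,y)$.

\begin{proposition}\label{pairs}
Let $(X,Y)$ be two-sided, dependent and not Gaussian. After translating, and possibly reflecting and exchanging, the coordinates, there are polynomials
\[
A=x(\sigma+qx),\qquad B=y(\sigma'+qy),\qquad W=2qxy+\sigma y+\sigma'x+w,
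\]
with $\sigma,\sigma'\ge0$, such that $I=\{x>0:A>0\}$ and $J=\{y>0:B>0\}$. The joint density is smooth and positive on $G$. The slopes $m\ne k$ are the roots of $Az^2-Wz+B$, and for some constants $\alpha,\alpha',\lambda$,
\begin{equation}\label{pearson}
(Af)'=(\alpha-\lambda x)f,\qquad (Bg)'=(\alpha'-\lambda y)g .
\end{equation}
Moreover, one of the following holds.
\begin{enumerate}
\item[(I)] Either $w>0$, or $q<0$ and $w\le\sigma\sigma'/q$. We have $Y=S+b(S)X$, where $S$ is independent of $X$ with a positive density $\pi$ on $J$, and
\begin{equation}\label{bpi}
b(s)=\frac{B(s)}{\sigma s+w},\qquad \frac{\pi'}{\pi}=\frac{g'}{g}-\frac{\alpha}{\sigma s+w}.
\end{equation}
\item[(II)] $w=0$, $q\ge0$, $Y/X$ is independent of $X$, and $G=\{x,y>0:\sigma y<\sigma'x\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: geometry.} With the origin at any point of $G$, write the two families as $y=s+b(s)x$ and $x=v+d(v)y$. Lines of one family do not meet in $G$. Hence $b$ and $d$ are Lipschitz, and
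\[
M=1+b'(s)x,\qquad N=1+d'(v)y
\]
are locally bounded away from $0$ and $\infty$. The intercepts $S,V$ of the lines through $(X,Y)$ have densities $\pi,\varpi$. Since $S$ is independent of $X$, and $V$ of $Y$, the joint density is
\begin{equation}\label{dens}
f(x)\pi(s)/M=g(y)\varpi(v)/N\qquad\text{a.e.\ in }G.
\end{equation}

\emph{No line belongs to both families.} If $y=a+zx$ did, the event $\{Y<a+zX\}$ would have probability in $(0,1)$, and would be independent of $X$ and also of $Y$. Conditioning on it gives $E\arctan Y<E\arctan(a+zX)$. Conditioning on its complement gives the opposite inequality.

\emph{Horizontal forward lines have probability zero.} On $H=\{b=0\}$ we have $b'=0$ a.e., so the density is $f(x)\pi(y)$ on $I\times H$. If this set had positive probability, the conditional quantiles of $X$ would agree at two values of $Y$, and the pair would be independent. Likewise, vertical backward lines have probability zero.

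Thus nonconstant affine maps send $I$ into $J$ and $J$ into $I$. So both intervals are $\R$, both are half-lines, or both are bounded.

If both are $\R$, then $b$ and $d$ are constants, with $bd\ne0,1$. The independent variables $X,S$ then have the independent linear forms $Y=bX+S$ and $V=(1-bd)X-dS$, with all coefficients nonzero. The Darmois--Skitovich theorem (Kagan, Linnik and Rao, 1973) makes the pair Gaussian, which we have excluded.

In the other cases $G$ is a polygon. An oblique side is a limit of lines of both families, so it spans both $I$ and $J$. In the bounded case, $G$ is therefore the rectangle $I\times J$ or a triangle cut from it by a diagonal. In a triangle each family passes through a vertex.

In the half-line case, normalise to $I=J=(0,\infty)$. An oblique side is then a ray from the origin. Slopes and intercepts are nonnegative and nondecreasing along each family. A horizontal forward line would make all lower ones horizontal, so there is none. Similarly there is no vertical backward line.

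Call the pair \emph{regular} if no forward line is horizontal and no backward line is vertical. Only a rectangle could fail to be regular. Steps 2--5 assume regularity, so that vertical, horizontal, forward and backward lines are pairwise transversal in $G$. Step 6 removes the assumption.

\medskip\emph{Step 2: positivity.} For a continuous $\chi\ge0$ with compact support in $G$, integrate $\chi\sqrt{g(y)\varpi(v)}$ along a vertical or forward line. The result depends continuously on the line. This is clear for continuous $g,\varpi$. It follows in general from Cauchy--Schwarz and $L^2$ approximation of $\sqrt g$ and $\sqrt\varpi$, because $y$ and $v$ are uniformly bi-Lipschitz parameters on these lines within the support of $\chi$.

By \eqref{dens}, the integral is comparable to $\sqrt{f(x)}\int\chi\sqrt\pi$ on a vertical line, and to $\sqrt{\pi(s)}\int\chi\sqrt f$ on a forward line. Near a given line, a suitable $\chi$ keeps the second factors bounded away from $0$ and $\infty$. So $f$ and $\pi$ are locally comparable a.e.\ to continuous functions. By symmetry, so are $g$ and $\varpi$.

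For these continuous functions, the open set $\{f\pi>0\}=\{g\varpi>0\}$ is a product both in $(x,s)$ and in $(y,v)$. A component of it is a product of intervals in both systems. If the component were not $G$, its boundary in $G$ would contain a vertical or forward segment. That boundary is also covered by two horizontal and two backward lines, contrary to transversality. So all four densities have locally bounded logarithms.

\medskip\emph{Step 3: smoothness.} For smooth $\chi$ supported near $0$, let $\Phi_\chi(a,z)$ be the integral of $\chi(x)\log[g\varpi/(fN)]\,dx$ along the line $y=a+zx$. This is a $C^\infty$ function near $(0,b(0))$. To see this, integrate the term $\log g$ in the variable $y$. Integrate $\log(\varpi/N)$ in the variable $v$, using $x=(v+d(v)a)/(1-zd(v))$. Then $(a,z)$ enters only through smooth expressions with uniformly bounded derivatives. By \eqref{dens}, for a.e.\ small $s$,
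\[
\Phi_\chi(s,b(s))=\log\pi(s)\int\chi-\int\chi(x)\log(1+b'(s)x)\,dx .
\]
Take $\chi=\chi_0'$ for a bump function $\chi_0\ge0$. The right side becomes $\int\chi_0\,b'/(1+b'x)\,dx$, a smooth function of $b'$ with positive derivative. So $b$ solves a smooth differential equation and is $C^\infty$. Taking $\chi=\chi_0$ shows that $\pi$ is $C^\infty$. The same holds for $d$ and $\varpi$, and then for $f$ and $g$ by \eqref{dens}.

\medskip\emph{Step 4: $m+k$ is affine in $y$.} Put
\[
e=m+k,\quad r=mk,\quad \delta=k-m,\quad R=e_{yy},\quad \varphi=f'/f,\quad\gamma=g'/g.
\]
Each slope is constant along its own lines, so $m_x+mm_y=k_x+kk_y=0$. Hence
\begin{equation}\label{burg}
r_x=-re_y,\qquad e_x+ee_y=r_y .
\end{equation}
Each conditional distribution function is also constant along its own lines. Differentiating this fact gives, for the logarithm $\Lambda$ of the joint density,
\begin{equation}\label{trans}
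\Lambda_x+m\Lambda_y+m_y=\varphi,\qquad \Lambda_x+k\Lambda_y+k_y=k\gamma .
\end{equation}
Apply the commutator $[\partial_x+m\partial_y,\partial_x+k\partial_y]=-e_y\delta\,\partial_y$ to $\Lambda$. The result is
\begin{equation}\label{comp}
(r\gamma)_y=\varphi'+e_y\varphi-\delta R .
\end{equation}
We claim that $R=0$. Suppose that $R\ne0$ at some point, and take that point as origin. Cross-differentiating \eqref{comp} and $(r\gamma)_x=-e_yr\gamma$ gives
\[
R\,r\gamma=(\delta R)_x+e_y\delta R-\varphi''-2e_y\varphi'-(e_y^2+e_{xy})\varphi .
\]
Divide by $R$, differentiate in $y$, and use \eqref{comp} again:
\begin{equation}\label{psi}
\Psi_0=\varphi''\Psi_1+\varphi'\Psi_2+\varphi\Psi_3,
\end{equation}
where
\begin{align*}
\Psi_0&=\bigl((\delta R)_x/R+e_y\delta\bigr)_y+\delta R, & \Psi_1&=(1/R)_y,\\
\Psi_2&=1+2(e_y/R)_y, & \Psi_3&=e_y+\bigl((e_y^2+e_{xy})/R\bigr)_y .
\end{align*}
In the coordinates $(s,v)$ we have $m=b$, $k=1/d$, $x=(v+ds)/(1-bd)$, $y=s+bx$, and
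\[
\partial_x=-\frac bM\partial_s+\frac1N\partial_v,\qquad \partial_y=\frac1M\partial_s-\frac dN\partial_v,\qquad e_y=\frac{b'}M+\frac{d'}{dN},\qquad R=\frac{b''}{M^3}-\frac{d''}{N^3}.
\]
Exchanging $X$ and $Y$ if necessary, we may assume $b''(0)\ne0$. We shall compare the poles of the two sides of \eqref{psi} along the envelope $M=0$. The envelope lies outside $G$, so we reach it algebraically.

Replace all functions by their Taylor series at the origin. Consider the differential fields
\[
K_1=\C(s,b,b',\dots),\qquad K_2=\C(v,d,d',\dots),\qquad K=K_1K_2\subset\operatorname{Frac}\C[[s,v]].
\]
Elements of a differential field are linearly dependent over its constants if and only if their Wronskian vanishes (Kaplansky, 1957). The $\Psi_i$ lie in $K$, and $\partial_y$ annihilates the coefficients in \eqref{psi}. Applying the Wronskian criterion to $\Psi_0$ and a maximal independent subset of $\Psi_1,\Psi_2,\Psi_3$, we get
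\begin{equation}\label{psi2}
\Psi_0=c_1\Psi_1+c_2\Psi_2+c_3\Psi_3,\qquad c_i\in K,\quad\partial_yc_i=0 .
\end{equation}

The line $y=s+bx$ touches its envelope at $F=(x^*,y^*)=(-1/b',\,s-b/b')$. We have $(x^*)'\ne0$ and $(y^*)'=b\,(x^*)'$. Since $b$ is not constant, $F$ lies on no line defined over $\C$. Let $\K$ be an algebraically closed field of infinite transcendence degree over $K_1$. We construct a $\C$-embedding $\iota:K_2\to\K$ such that
\begin{enumerate}
\item[(E1)] the line $x=\iota v+(\iota d)y$ passes through $F$;
\item[(E2)] it differs from the line $y=s+bx$;
\item[(E3)] $1+(\iota d')y^*\ne0$.
\end{enumerate}
First note that (E1) and (E2) imply (E3) when $x^*,y^*$ are algebraically dependent over $\C$. Indeed, if (E3) fails, $\iota$ maps the backward envelope point $(v-d/d',-1/d')$ to $F$. The two points then lie on one irreducible complex curve. Its tangent directions at them are $(d,1)$ and $(1,b)$. So $b\,\iota d=1$, contrary to (E2).

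Suppose that $v,d$ are algebraically independent over $\C$. Take $\zeta$ transcendental over $K_1$, and put $\iota d=\zeta$ and $\iota v=x^*-\zeta y^*$. These two elements are algebraically independent over $\C$, because $x^*-\zeta_0y^*$ is nonconstant for every $\zeta_0\in\C$. Conditions (E1) and (E2) hold. If $d'$ is transcendental over $\C(v,d)$, send it to a new transcendental, which gives (E3). If it is algebraic, a failure of (E3) would put $x^*,y^*,\zeta$ in a field of transcendence degree two over $\C$. Then $x^*,y^*$ would be dependent, and (E3) would hold after all. Extend $\iota$ to $K_2$ in any way.

Suppose instead that the lines $x=v+dy$ lie on an irreducible complex curve $\mathcal C$ of the dual projective plane. Then $K_2=\C(v,d)$. The lines through $F$ form a line $F^\vee$ of that plane, with no point defined over $\C$. So every point of $F^\vee\cap\mathcal C$ is a generic point of $\mathcal C$, and gives an embedding with (E1). If (E2) holds, so does (E3): its failure would put $x^*,y^*$ in $\iota K_2$, which has transcendence degree one.

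The only remaining possibility is that $F^\vee$ meets $\mathcal C$ just at the line $y=s+bx$. Then the forward lines parametrise $\mathcal C$ at this nonsingular point, and $F^\vee$ has contact of order exactly two there, because $b''\ne0$. By B\'ezout's theorem, $\mathcal C$ is a conic. Write its equation in terms of the intercept $a$ and slope $z$, and substitute $a=y-zx$. This gives a quadratic in $z$ with roots $m,k$. Its leading coefficient is free of $y$, and its next coefficient is affine in $y$. So $R=0$, a contradiction. Hence $\iota$ exists.

Now use the Taylor homomorphisms
\[
K_1\ni u\mapsto\sum_j u^{(j)}\epsilon_1^j/j!,\qquad K_2\ni u\mapsto\sum_j\iota(u^{(j)})\epsilon_2^j/j! .
\]
They define a homomorphism $K_1\otimes_\C K_2\to\K[[\epsilon_1,\epsilon_2]]$ that carries $\partial_s,\partial_v$ to the two partial derivatives. It is injective, because $\C$-independent elements of $K_2$ have a nonzero Wronskian, while $\partial_v$ annihilates $K_1$. For the same reason, $K$ is the fraction field of $K_1\otimes_\C K_2$. Thus $K$ embeds in $\operatorname{Frac}\K[[\epsilon_1,\epsilon_2]]$, and nonzero elements of $K_1$ and $K_2$ become units.

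By (E1) and (E2), $1-bd$ is a unit and $(x,y)$ has constant term $F$. Hence $\delta$ is a unit, $N$ is a unit by (E3), and $M$ has constant term zero. Also $\partial_sM=b''x+b'dM/(1-bd)$ is a unit. So $M$ is prime, and we may take orders of vanishing along $M$.

The derivation $\partial_s$ lowers a nonzero order by exactly one, and neither $\partial_s$ nor $\partial_v$ lowers any order by more than one. Therefore $\partial_x$ and $\partial_y$ lower a nonzero order by exactly two, and any order by at most two. In particular, each nonzero $c_i$ in \eqref{psi2} has order $0$. The elements $e_y$, $e_{xy}$, $R$ and $(\delta R)_x$ have orders $-1$, $-3$, $-3$ and $-5$. So $\Psi_0$ has order $-4$, while $\Psi_1,\Psi_2,\Psi_3$ have order at least $-2$. This contradicts \eqref{psi2}, and $R=0$ on $G$.

\medskip\emph{Step 5: integration.} By \eqref{burg}, $(\log|r|)_{xy}=0$. Since $G$ is convex, $r=B(y)/A(x)$ for functions $A,B$ without zeros on $I,J$, and $e_y=A'/A$. Put $W=Ae$. Then \eqref{burg} gives $W_y=A'$ and $W_x=B'$, so $A''=B''$ is a constant $2q$. Hence
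\[
A=qx^2+\sigma x+\sigma_0,\qquad B=qy^2+\sigma'y+\sigma_0',
\]
and $W$ has the stated form. Equation \eqref{comp} becomes $(B\gamma)'=(A\varphi)'$. Both sides are constant, which gives \eqref{pearson}. The slopes solve $Az^2-Wz+B=0$. Equivalently, every line $y=a+zx$ of either family lies on the conic
\begin{equation}\label{conic}
B(a)-(\sigma a+w)z+\sigma_0z^2=0 .
\end{equation}

Let $G$ be the rectangle $(0,\bar x)\times(0,\bar y)$. Then $m\to0$ at its horizontal sides and $1/k\to0$ at its vertical sides. So we may take $A=x(\bar x-x)$ and $B=y(\bar y-y)$. The intercepts of the forward lines fill $J$, and \eqref{conic} gives $b$ as in \eqref{bpi}. Since $b$ is finite and tends to zero at both ends, $w>0$ or $w<-\bar x\bar y$. In this case the conic is irreducible.

If $G$ is a triangle, reflect it so that its vertices are $(0,0)$, $(\bar x,0)$ and $(0,\bar y)$. Then $m=-y/(\bar x-x)$ and $k=-(\bar y-y)/x$. This gives the same formulas with $w=-\bar x\bar y$.

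Let $I=J=(0,\infty)$. Since $r>0$, we may take $A,B>0$. Suppose that one family passes through the origin, say the forward one. Then $\sigma_0=\sigma_0'=w=0$ by \eqref{conic}. So $q,\sigma,\sigma'\ge0$ and $k=(\sigma'+qy)/(\sigma+qx)$. The lower side of $G$ is $y=0$, since otherwise the backward lines would pass through the origin too. The other side is the limiting backward line through the origin, $\sigma y=\sigma'x$. This is case (II).

If neither family passes through the origin, $G$ has no oblique side and is the quadrant. As for the rectangle, $A(0)=B(0)=0$, and so $q,\sigma,\sigma'\ge0$. If $w=0$, then $y/x$ is a root at every point, and by continuity always the same root, which is excluded. Thus $w\ne0$, and the forward intercepts are positive by \eqref{conic}. They come arbitrarily close to zero, so $w>0$. They fill $J$ because $G$ is the quadrant, and $b$ is as in \eqref{bpi}.

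It remains to find $\pi$ in case (I). By \eqref{trans}, $A\delta\,\Lambda_y=Ak\gamma-A\varphi-(A\delta)_y$. Let $x\downarrow0$ with $y$ fixed. Then $\Lambda_y\to\pi'/\pi$, both $Ak$ and $A\delta$ tend to $\sigma y+w$, $(A\delta)_y\to\sigma$, and $A\varphi\to\alpha-\sigma$. This gives \eqref{bpi}.

\medskip\emph{Step 6: every rectangle is regular.} Suppose that there is a horizontal forward line. Remove from $J$ the heights of all such lines, and from $I$ the positions of all vertical backward lines. The removed sets are closed and have probability zero. Choose a remaining component $I_1$ of $I$ and two remaining components $J_1,J_2$ of $J$, all of positive probability.

The event $\{Y\in J_i\}$ is determined by $S$, and $\{X\in I_1\}$ is determined by $V$. So conditioning on $I_1\times J_i$ preserves both independence relations. It gives two regular dependent two-sided pairs with the same backward lines, and Step 5 applies to both.

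If these lines are not concurrent, both pairs are of rectangle type with the same irreducible conic. Then $B$ vanishes at all endpoints of $J_1$ and $J_2$, which is impossible for a quadratic. If the lines are concurrent, both pairs are of triangle type. The height of the common point then lies in the closure of each $J_i$. It does not lie in $J$, where backward lines do not meet. This is impossible for two disjoint subintervals of $J$. Vertical backward lines are excluded in the same way.
\end{proof}

\begin{corollary}\label{equal}
A dependent two-sided pair with equal marginal laws is Gaussian, or becomes a basic pair when one affine map is applied to both coordinates. If its marginal density is one of those in Table~\ref{tab}, it is itself a basic pair.
\end{corollary}

\begin{proof}
In the half-line case, normalise both coordinates by the same map. By \eqref{pearson}, if $q=0$ then $f$ is a gamma density with rate $\lambda/\sigma$. If $q>0$, it is a beta prime density with scale $\sigma/q$, or an inverse gamma density when $\sigma=0$. So $f=g$ forces $\sigma=\sigma'$. This excludes (II), in which we would have $Y<X$. After rescaling, \eqref{bpi} is \eqref{pair} with $\kappa=1/w$.

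In the bounded case take $I=J=(0,1)$. The triangles $y<x$ and $y>x$ are incompatible with equal marginals. The square gives $\kappa=1/w>-1$. The triangle $x+y<1$ gives $\kappa=-1$, with $\alpha<\beta$ because $\pi$ is integrable. The triangle $x+y>1$ gives its mirror image.
\end{proof}

\subsection*{Lowering the order}

\begin{lemma}\label{descent}
Let $(y_0,\z,y_j)$ have a density. Suppose that $y_j$ is quantile-linear in $(y_0,\z)$ and that $y_0$ is quantile-linear in $(\z,y_j)$. Then either $y_0$ and $y_j$ are independent given $\z$, or
\begin{equation}\label{rep}
y_0=\mu_-(\z)+h(\z)X,\qquad y_j=\mu_+(\z)+h(\z)Y,
\end{equation}
where $\mu_\pm$ and $h$ are affine, $h(\z)>0$ almost surely, and $(X,Y)$ is a dependent two-sided pair independent of $\z$. In both cases, each of $y_0$ and $y_j$ is quantile-linear in $\z$.
\end{lemma}

\begin{proof}
Given almost any value of $\z$, the pair $(y_0,y_j)$ is two-sided, with quantile lines
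\[
y=a_\tau(\z)+b_\tau x,\qquad x=c_\tau(\z)+d_\tau y .
\]
The intercepts are affine in $\z$, and the slopes do not depend on $\z$. If $b_\tau\equiv0$ we have conditional independence, and the last assertion is immediate. Otherwise almost all these pairs are dependent.

\medskip\emph{Step 1: the coefficient functions determine the law.} Suppose that $Y=a_U+b_UX$ and $X=c_{U'}+d_{U'}Y$, where $U$ is uniform and independent of $X$, and $U'$ is uniform and independent of $Y$. Suppose also that the slopes are nonzero a.e., and that there is no point common to almost all the lines. The law of $X$ solves
\[
X\overset d=(c_{U_2}+d_{U_2}a_{U_1})+d_{U_2}b_{U_1}X,
\]
with $U_1,U_2,X$ independent. An equation $X\overset d=Z_0+Z_1X$, with $(Z_0,Z_1)$ independent of $X$, has at most one solution unless $Z_0+Z_1x_0=x_0$ a.s.\ for some constant $x_0$ (Vervaat, 1979; Goldie and Maller, 2000, Section 3). Such an $x_0$ would give $a_{U_1}+b_{U_1}x_0=(x_0-c_{U_2})/d_{U_2}$. Both sides would be constant, giving a common point of the lines. So the law of $(X,Y)$ is unique. By Step 1 of Proposition~\ref{pairs}, this applies to the coefficient functions of any dependent two-sided pair.

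\medskip\emph{Step 2: the slope functions leave finitely many shapes.} We claim that only finitely many two-sided laws have the given $b_\tau,d_\tau$, up to maps
\begin{equation}\label{homo}
(x,y)\mapsto(\mu_-+hx,\ \mu_++hy),\qquad h>0.
\end{equation}
For a Gaussian pair the slopes determine the correlation and the ratio of the variances. For the others, fix the reflections and the exchange used in Proposition~\ref{pairs}, its case, and the sign of $q$. These are finitely many choices.

We first show that there are finitely many configurations of lines, up to dilation. In case (II) the configuration is determined by $\sigma'/\sigma=\sup_\tau b_\tau\in(0,\infty]$. In case (I), consider the discriminant of \eqref{conic} with respect to $a$,
\[
\mathcal D(z)=(\sigma z-\sigma')^2+4qwz .
\]
Its roots determine $(q,\sigma,\sigma',w)$ up to a common positive factor and a dilation $(q,w)\mapsto(q/h,hw)$. So it is enough to confine its nonzero roots to a finite set that depends only on $b_\tau$.

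Near $\tau=0$ the function $z=b_\tau$ is invertible. Put $\psi(z)=|d\tau/dz|$. Then $\psi(b(s))=\pi(s)/|b'(s)|$, and so
\[
\frac{\psi'}{\psi}(b(s))=\frac1{b'(s)}\Bigl(\frac{\pi'(s)}{\pi(s)}-\frac{b''(s)}{b'(s)}\Bigr).
\]
The right side is rational in $s$, by \eqref{pearson} and \eqref{bpi}. Thus $\psi'/\psi$ continues to an algebraic function of $z$. This function is determined by $b_\tau$, and its branches have finitely many poles.

A simple nonzero root of $\mathcal D$ equals $b(s_0)$ for a complex $s_0$ with $b'(s_0)=0$ and $B(s_0)(\sigma s_0+w)\ne0$. There $\pi'/\pi$ is finite, so the root is one of these poles. A double root requires $q=0$ or $qw=\sigma\sigma'$. If $q\le0$, that root is an endpoint of the range of $b_\tau$. If $q>0$, then $b(s)=qs/\sigma$ and $\pi$ is a beta prime density with scale $\sigma'/q$. The root $-\sigma'/\sigma$ is then again a pole of $\psi'/\psi$. So there are finitely many configurations.

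Given a configuration, $\tau$ labels each family of lines by an increasing homeomorphism. The slope is finite-to-one on each family, except for the backward lines in case (II) with $q=0$. Apart from that exception, the slope functions therefore determine the labelling, and Step 1 determines the law.

In the exceptional case $X$ and $Y$ are gamma variables, with shapes $\alpha_1\ne\alpha_2$ and a ratio of scales $\varrho$. Since $Y/X$ is independent of $X$, its consecutive moments have ratios $\varrho(\alpha_2+i)/(\alpha_1+i)$, $i\ge0$. So the law of $Y/X$, which is given by $b_\tau$, determines $\alpha_1,\alpha_2,\varrho$. The claim follows.

\medskip\emph{Step 3: there is only one shape.} Since $\z$ has a density, one of these finitely many laws, say $P^*$, occurs up to \eqref{homo} on a set of values of $\z$ contained in no hyperplane. Let $a^*_\tau,c^*_\tau$ be its intercepts. On that set,
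\begin{equation}\label{aff}
a_\tau(\z)=\mu_+-b_\tau\mu_-+ha^*_\tau,\qquad c_\tau(\z)=\mu_--d_\tau\mu_++hc^*_\tau .
\end{equation}
The right sides define a linear map from $(\mu_-,\mu_+,h)$ to pairs of functions of $\tau$. It is injective: a nonzero element of its kernel would be a point, possibly at infinity, on all lines of both families, and the families would then coincide. The left sides are affine in $\z$. Hence \eqref{aff} holds for every $\z$, with affine functions $\mu_\pm(\z)$ and $h(\z)$, and $h(\z)\ne0$ almost surely.

Whatever the sign of $h(\z)$, the image of $P^*$ under the formula \eqref{homo} satisfies the two equations of Step 1 with the coefficients \eqref{aff}. It is therefore the conditional law of $(y_0,y_j)$. Since quantiles increase in $\tau$, we have $h(\z)>0$. This proves \eqref{rep}, and the last assertion follows from it.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

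\emph{(c) implies (b).} This is clear for i.i.d.\ and Gaussian processes, and follows from Lemma~\ref{basic} in case (i). In a ratio or rotation chain, let $a_\tau+b_\tau x$ be the quantile lines of the basic pair. The quantile function of $y_n$ given the past is
\begin{equation}\label{kernel}
\mu_+(\z)+h(\z)a_\tau+b_\tau\bigl(y_0-\mu_-(\z)\bigr),
\end{equation}
which is linear. Let $\tilde\z$ be $\z$ in reverse order. The template is reversible and $X,Y$ have the same law, so $h(\tilde\z)=h(\z)$ and $\mu_-(\tilde\z)=\mu_+(\z)$. The basic pair is exchangeable, so $(y_0,\dots,y_n)$ has a reversible law. Hence the chain is reversible. Interlacing and affine maps preserve both properties.

\medskip\emph{(b) implies (a).} This is immediate.

\medskip\emph{(a) implies (c).} We may take $p=p'$. Apply Lemma~\ref{descent} with $\z=(y_1,\dots,y_{j-1})$ for $j=p,p-1,\dots,1$. By stationarity, its last assertion for $j$ is its hypothesis for $j-1$. Call the lag $j$ \emph{active} if \eqref{rep} holds. If no lag is active, the process is i.i.d.

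Otherwise let $j_1<\dots<j_r$ be the active lags, and put $\ell=j_1$. Conditional independence at the other lags has three consequences. Any $\ell$ consecutive observations are independent. Any $j_{i+1}$ consecutive observations form a segment of the stationary Markov chain of order $j_i$ defined by the law of $(y_0,\dots,y_{j_i})$. The whole process is Markov of order $j_r$.

At lag $\ell$, each of $y_0$ and $y_\ell$ is independent of $\z$, so $\mu_\pm$ and $h$ are constant. Thus $(y_0,y_\ell)$ is a dependent two-sided pair with equal marginals, independent of $\z$, and Corollary~\ref{equal} applies.

Suppose that this pair is Gaussian. Then $(y_0,\dots,y_{j_1})$ is Gaussian. If $(y_0,\dots,y_{j_i})$ is Gaussian, then in \eqref{rep} at lag $j_{i+1}$ the function $h$ is constant and $X,Y$ have normal laws. By Proposition~\ref{pairs}, $(X,Y)$ is Gaussian, and hence so is $(y_0,\dots,y_{j_{i+1}})$. By induction the process is a Gaussian autoregression.

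In the remaining case, an affine map makes $(y_0,y_\ell)$ a basic pair. We prove the following statement by induction on $i$. For $i=r$ it gives (c).
\begin{quote}
We have $j_i=n\ell$ for some $n$, and $(y_0,\dots,y_{j_i})$ is distributed as a segment of the $\ell$-fold interlacing of a chain of order $n$ of type (i), (ii) or (iii).
\end{quote}
It holds for $i=1$. Indeed, a beta prime pair defines a ratio chain of order one, and a beta pair defines a rotation chain of order one with $c=\alpha+\beta$ and $\omega=\alpha/c$. Assume it for some $i<r$, and put $j=j_{i+1}$.

\emph{The pair at lag $j_i$ is the pair of a template.} The law of $y_j$ given $y_1,\dots,y_{j-1}$ is the transition law of the interlaced chain, of the form \eqref{kernel}. By \eqref{rep}, it is also a location-scale family of fixed shape. So $a_\tau$ and $b_\tau$ are affine functions of one quantile function, and the points $(a_\tau,b_\tau)$ are collinear. In \eqref{pair} this means that $\kappa A(s)/(1+\kappa\sigma s)$ is affine in $s$, that is, $\kappa\sigma=q$. Only the Dirichlet and inverted Dirichlet pairs qualify. Thus the chain is of type (ii) or (iii), and its basic pair is the one that the template already has in \eqref{temp}. So $(y_0,\dots,y_{j_i})$ is distributed as a segment of the interlaced template.

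\emph{The template has a next admissible order $n'>n$.} For the ratio template, $n'=n+1$. For the rotation template, the Dirichlet pair has an asymmetric marginal law, so $(n+1)\omega\ne0$. If $\omega$ is rational with denominator $N$, then $n<N-1$ and $N-1$ is admissible. If $\omega$ is irrational, an order $n''$ is admissible whenever $(n''+1)\omega$ is closer to $0$ than all of $\omega,\dots,n''\omega$, and this happens infinitely often. The template has conditional independence at every lag strictly between $n$ and $n'$. Hence any $n'\ell$ consecutive values of the interlaced template form a segment of the same Markov chain of order $j_i$ as above.

\emph{The next active lag is $n'\ell$.} In that Markov chain, the conditional interquartile range of an observation is an affine function of its $j_i$ predecessors. The coefficient of lag $j_i$ is $b_{3/4}-b_{1/4}\ne0$. Let $u\ge1$ be the smallest lag with a nonzero coefficient.

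Take any $j'>j_i$, and condition on the observations at times $1,\dots,j'-1$. The latest time that enters the interquartile range at time $j'$ is $j'-u$. The chain is reversible, so the latest time that enters the interquartile range at time $0$ is $j_i$. Coefficients are identified because the conditioning vector has a density. The two ranges can therefore be proportional only if $j'=j_i+u$. They are proportional for $j'=j$ by \eqref{rep}, and for $j'=n'\ell$ by \eqref{temp}. Hence $j=n'\ell$.

\emph{The pair at lag $j$ is basic.} We now know that $(y_0,\z)$ and $(\z,y_j)$ have the same laws as in the interlaced template. Two location-scale representations of one conditional law differ by a fixed increasing affine map. After applying such maps to $X$ and $Y$, we may therefore use the template's functions $\mu_\pm$ and $h$ in \eqref{rep}. Then $X$ and $Y$ both have the beta or beta prime law that appears in \eqref{temp} at order $n'$. By Corollary~\ref{equal}, they form a basic pair, and this pair is independent of $\z$. This is the definition of the interlaced chain of order $n'$, and the induction is complete. \qed

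\subsection*{Proof of Proposition~\ref{srar}}

Let $U$ be uniform on $(0,1)$ and $J(u)=\nu((0,u])$. For a bounded variable $Z$ with quantile function $Q_Z$, we have $\min_aE\rho_\tau(Z-a)=\int_\tau^1(Q_Z(u)-EZ)\,du$. Hence
\[
\mathcal L(Z):=\int\min_aE\rho_\tau(Z-a)\,\nu(d\tau)=\operatorname{Cov}\bigl(J(U),Q_Z(U)\bigr).
\]
First take $\varepsilon_t$ distributed as $J(U)-EJ(U)$, which is uniform when $\nu$ is Lebesgue measure. By Cauchy--Schwarz, this law is the only maximiser of $\mathcal L$ among centred laws with the same variance.

The backward residual $Z_t=\Pi(L^{-1})y_t=\sum_jc_j\varepsilon_{t-j}$ has a transfer function of modulus one that is not a monomial. So $\sum c_j^2=1$ and $1<\sum|c_j|<\infty$. Thus $Z_t$ has the variance of $\varepsilon_t$, but its support has a larger diameter. It follows that $\mathcal L(Z_t)<\mathcal L(\varepsilon_t)$. If $\varepsilon_t$ has no density, add a small independent uniform variable to it. The strict inequality persists by continuity.

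By the ergodic theorem and convexity, $T^{-1}\mathrm{SRAR}^\pm(\tau)$ converges almost surely to the minimum over $\boldsymbol\theta$ of the coercive function $E\rho_\tau(y_t-\boldsymbol\theta'\x_t^\pm)$. The data are bounded, so Fubini's theorem and dominated convergence allow integration against $\nu$. The causal limit is $\mathcal L(\varepsilon_t)$, and the noncausal limit is at most $\mathcal L(Z_t)$. \qed

\subsection*{Proof of Theorem~\ref{select}}

The sets $\{y\le\boldsymbol\theta'\x,\ \x\le\boldsymbol c\}$ and $\{\x\le\boldsymbol c\}$ form Vapnik--Chervonenkis classes, and each is a pointwise limit of such sets with rational parameters. Over such classes, the relative frequencies of a stationary ergodic process converge uniformly almost surely (Adams and Nobel, 2010). Hence $\Delta_T^\pm\to\int_0^1\Delta^\pm(\tau)\,d\tau$, where $\Delta^\pm(\tau)$ is the integrand with the sample mean replaced by the expectation. The causal model is true, so $\Delta^+\equiv0$.

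Suppose that the other limit is zero too. The function $\Delta^-$ is Lipschitz, so it vanishes at every $\tau$. Fix $\tau$ and take a minimising sequence $\boldsymbol\theta_n$. Along a subsequence, either $\boldsymbol\theta_n\to\boldsymbol\theta$, or $|\boldsymbol\theta_n|\to\infty$ and $\boldsymbol\theta_n/|\boldsymbol\theta_n|\to\boldsymbol\theta$. By (A2), $1\{y_t\le\boldsymbol\theta_n'\x_t^-\}$ converges almost surely, to $1\{y_t\le\boldsymbol\theta'\x_t^-\}$ in the first case and to $1\{\boldsymbol\theta'\x_t^->0\}$ in the second. The limit has conditional expectation $\tau$ given $\x_t^-$, which excludes the second case.

So for every $\tau$ there is $\boldsymbol\theta(\tau)$ with $P(y_t\le\boldsymbol\theta(\tau)'\x_t^-\mid\x_t^-)=\tau$ almost surely. These affine functions are ordered in $\tau$ on the support of $\x_t^-$, and their left-continuous version is the conditional quantile function. The process is Markov of order $p$ in reverse time, so it is a QNCAR($p$). By Theorem~\ref{main} it is exceptional, a contradiction. \qed

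\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Adams, T. M. and A. B. Nobel (2010). Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Annals of Probability} 38, 1345--1367.

Blaschke, W. and G. Bol (1938). \emph{Geometrie der Gewebe}. Springer.

Breidt, F. J. and R. A. Davis (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. \emph{Journal of Time Series Analysis} 13, 377--390.

Breidt, F. J., R. A. Davis and A. A. Trindade (2001). Least absolute deviation estimation for all-pass time series models. \emph{Annals of Statistics} 29, 919--946.

Chen, Y., X. Sun and D. Du (2025). Causal discovery via quantile partial effect. arXiv:2509.12981.

Darroch, J. N. and D. Ratcliff (1971). A characterization of the Dirichlet distribution. \emph{Journal of the American Statistical Association} 66, 641--643.

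Escanciano, J. C. and C. Velasco (2010). Specification tests of parametric dynamic conditional quantiles. \emph{Journal of Econometrics} 159, 209--221.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics} 1, 209--230.

Goldie, C. M. and R. A. Maller (2000). Stability of perpetuities. \emph{Annals of Probability} 28, 1195--1218.

Gouri\'eroux, C. and J.-M. Zako\"ian (2015). On uniqueness of moving average representations of heavy-tailed stationary processes. \emph{Journal of Time Series Analysis} 36, 876--887.

Gouri\'eroux, C. and J.-M. Zako\"ian (2017). Local explosion modelling by non-causal process. \emph{Journal of the Royal Statistical Society B} 79, 737--756.

Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.

Hamza, M. and P. Vallois (2016). On Kummer's distribution of type two and a generalized beta distribution. \emph{Statistics and Probability Letters} 118, 60--69.

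He, X. and L.-X. Zhu (2003). A lack-of-fit test for quantile regression. \emph{Journal of the American Statistical Association} 98, 1013--1022.

Hecq, A. and L. Sun (2019). Identification of noncausal models by quantile autoregressions. arXiv:1904.05952. Published as: Selecting between causal and noncausal models with quantile autoregressions, \emph{Studies in Nonlinear Dynamics and Econometrics} 25 (2021).

J\'arai, A. (2005). \emph{Regularity Properties of Functional Equations in Several Variables}. Springer.

Jin, W. (2023). Quantile autoregression-based non-causality testing. arXiv:2301.02937.

Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Kaplansky, I. (1957). \emph{An Introduction to Differential Algebra}. Hermann.

Koenker, R. and Z. Xiao (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101, 980--990.

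Koudou, A. E. and P. Vallois (2012). Independence properties of the Matsumoto--Yor type. \emph{Bernoulli} 18, 119--136.

Lanne, M. and P. Saikkonen (2011). Noncausal autoregressions for economic time series. \emph{Journal of Time Series Econometrics} 3(3).

Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics} 26, 319--324.

Matsumoto, H. and M. Yor (2001). An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II. \emph{Nagoya Mathematical Journal} 162, 65--86.

S\'os, V. T. (1958). On the distribution mod 1 of the sequence $n\alpha$. \emph{Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica} 1, 127--134.

Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \emph{Advances in Applied Probability} 11, 750--783.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{Journal of Applied Probability} 12, 831--836.

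\endgroup
\end{document}
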